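# Convexity of the Kullback–Leibler scree plot for one-parameter exponential family mixtures, by data augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The data augmentation approach to order determination adds an artificial cluster to the data and checks whether a fit with $L$ clusters recovers it. We ask whether a cluster recovered at some $L$ can be lost at a larger $L$. For a remote normal cluster, this amounts to asking whether the Kullback–Leibler divergence from the true mixture to its best $L$-cluster approximation is convex in $L$. We prove this convexity for mixtures of any one-parameter natural exponential family, assuming only that the mixing distribution has compact support. No condition on the weights or the separation is needed. The proof itself uses data augmentation, together with zero counting and a topological linking argument. For univariate normal mixtures with known variance, convexity is the only restriction on the curve, up to taking limits. It fails in two dimensions, where a recovered cluster can indeed be lost.

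**Keywords and phrases:** Data augmentation, diminishing returns, model-based clustering, order determination, total positivity.

## 1. Introduction

The number of clusters in a data set is often chosen from a scree plot. One fits $L=1,2,\ldots$ clusters and stops when the next cluster brings little improvement. This rule presumes diminishing returns, since otherwise a small improvement may be followed by a large one.

In model-based clustering, the data have a density

$$f_0(x)=\sum_{k=1}^K\pi_{k,0}f(x,\mu_{k,0}), \tag{1}$$

and the working model $\mathcal H_L$ consists of the mixtures of at most $L$ densities $f(\cdot,\mu)$. Up to an additive constant, the population scree plot of the likelihood is

$$\Delta_L=\inf_{g\in\mathcal H_L}\mathrm{KL}(f_0\,\|\,g). \tag{2}$$

Luo [13] complements this plot with data augmentation. A small artificial cluster is merged into the data, and its recovery by the fit signals that the working model has a cluster to spare. The theory in [13] treats $L\ge K$. For the signal to mark a single boundary between too few clusters and enough, it should switch on only once as $L$ grows. We therefore ask: *once the artificial cluster is recovered, does it stay recovered?* As shown in Section 2, a remote artificial cluster competes with the gain $\Delta_{L-1}-\Delta_L$. The question is thus whether these gains decrease.

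Several properties of (2) are known. Under regularity conditions it decreases strictly until $L=K$ [9]. Greedy fitting gives bounds of order $1/L$ [10], and much faster approximation rates hold for normal mixtures [14]. Minimax rates for estimating the order of separated normal mixtures are given in [4]. None of these results orders the successive gains. Such an ordering is known for distance-based clustering on the line, where the optimal $K$-means cost is convex in the number of clusters [1, 5]. Its proof cuts two partitions into intervals and exchanges their tails. Mixture components overlap everywhere, so that exchange is unavailable, and we know of no corresponding result for the mixture likelihood.

Our main result, Theorem 3, is that

$$\Delta_{L-1}-\Delta_L\ \ge\ \Delta_L-\Delta_{L+1}\qquad\text{for all }L\ge2 \tag{3}$$

whenever $f(\cdot,\mu)$ is a one-parameter natural exponential family and $f_0$ is a mixture from that family with compactly supported mixing distribution. This includes the finite mixtures of univariate normal distributions with a known common variance, and those of Poisson, binomial and exponential distributions.

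The main step, Theorem 1, is a statement about augmentation in a discretized fitting problem: adding a cluster at the edge of the target never lowers the gain from one more fitted cluster. Its proof has two ingredients.

The first is zero counting, which is classical for totally positive kernels, exponential sums and mixtures [3, 8, 12]. The closest work is that of Balanov and Bendory [2], who use it to describe each stationary point of the univariate normal mixture likelihood. We need to compare the values at different stationary points.

The second ingredient provides this comparison. It is the linking method of critical point theory [16]. Our use of it was suggested by the minimax theory of generating functions [17] and by the variational theory of tilt maps [7], although no result from either is needed.

Section 2 relates recovery to the scree plot. Section 3 sets up the discretized problem, and Section 4 studies its augmentation. Section 5 proves (3). Section 6 shows that (3) is sharp and fails in the plane, and Section 7 concludes.

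## 2. Recovery of a remote cluster

In this section, $f(\cdot,\mu)$ is the $N(\mu,\mathrm I_p)$ density and $X_1,X_2,\ldots$ are independent with density (1). Fix a unit vector $u$. The artificial observations are $W_j=tu+Z_j$, $j=1,\ldots,m$, where $Z_1,Z_2,\ldots$ are independent standard normal vectors. Both $m$ and $t$ depend on $n$, with

$$t\to\infty,\qquad mt^2/(2n)\to\lambda\in(0,\infty). \tag{4}$$

The proportion $\epsilon=m/n$ vanishes, as in [13]. Unlike there, the cluster is remote, and the same cluster is used for every $L$.

Let $\widehat f^*_L$ maximize the likelihood of the augmented data over $\mathcal H_L$. We say that the artificial cluster is *recovered at $L$* if $\widehat f_L^*$ has a center within distance $t/2$ of $tu$. That remote points can take over a component is familiar from breakdown analysis [6]. The following gives the exact threshold, with $\Delta_0=\infty$.

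**Proposition 1.** *Fix $L\ge1$ and assume (4). Almost surely for all large $n$, the artificial cluster is recovered at $L$ if $\Delta_{L-1}-\Delta_L<\lambda$, and is not recovered if $\Delta_{L-1}-\Delta_L>\lambda$.*

*Proof.* Put $V_L=E\log f_0(X)-\Delta_L$. The objective is $n^{-1}\sum_i\log g(X_i)+n^{-1}\sum_j\log g(W_j)$. Note that $\sup_m m^{-1}\sum_{j\le m}\|Z_j\|^2<\infty$ almost surely.

For a fixed $g\in\mathcal H_L$, the second term tends to $-\lambda$. For $(1-\epsilon)g+\epsilon f(\cdot,tu)$ with a fixed $g\in\mathcal H_{L-1}$, it tends to zero. Hence the lower limit of the maximum is at least $\max(V_L-\lambda,V_{L-1})$.

Conversely, take a subsequence along which the fitted weights converge and each center converges or tends to infinity. Then $\widehat f_L^*$ converges locally uniformly to a mixture $g$ of mass at most one. The empirical distribution of the $X_i$ converges weakly and $\log\widehat f_L^*\le0$, so Fatou's lemma bounds the upper limit of the first term by $E\log g(X)$.

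If all centers converge, the cluster is not recovered and the objective is at most $V_L-\lambda+o(1)$. If some center diverges, the upper limit of the objective is at most $V_{L-1}$, and at most $V_{L-1}-\lambda/4$ if the cluster is not recovered. Comparing with the lower bound gives both claims. □

## 3. Model fitting on a grid

Up to normalization, a mixture from an exponential family is a positive sum of exponentials. We first fit such sums at finitely many points $x_1<\cdots<x_N$. Write

$$\kappa(\mu)=(e^{x_1\mu},\ldots,e^{x_N\mu})^\top,\qquad \kappa\nu=\int\kappa(\mu)\,d\nu(\mu).$$

All measures in this section and the next have finite support. The *order* of a nonnegative measure is its number of atoms.

Call a loss $\Psi(e)=\sum_{i=1}^N\psi_i(e_i)$ *regular* if each $\psi_i$ is continuously differentiable, $\psi_i(0)=\psi_i'(0)=0$, and the difference quotients of $\psi_i'$ lie between two positive constants. For a regular loss and nonnegative measures $Q$ and $G$, define

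$$E(G;Q)=\Psi(\kappa Q-\kappa G),\qquad E_j(Q)=\inf\{E(G;Q):G\text{ has order at most }j\}.$$

We think of $Q$ as the target and $G$ as the fit. The analogue of the gradient function of [11] is

$$r_G(\mu)=\nabla\Psi(\kappa Q-\kappa G)^\top\kappa(\mu).$$

It is the derivative of $E(G;Q)$ with respect to the mass of $Q$ at $\mu$. We call $G$ *stationary* for $Q$ if $r_G$ and $r_G'$ vanish at every atom of $G$. In particular, $G=0$ is stationary.

Throughout this section and the next, we fix $k\ge1$, assume $N\ge2k+3$, and consider only fits of order at most $k+1$.

Let $\sigma(\cdot)$ be the number of sign changes of a vector, or of the masses of a signed measure read from left to right, ignoring zeros. Let $Z(\cdot)$ be the number of real zeros counted with multiplicity. We use two classical facts [15, Part V].

(D1) If $\nu\ne0$, then $y\mapsto\int e^{y\mu}d\nu(\mu)$ has at most $\sigma(\nu)$ real zeros, counted with multiplicity.

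(D2) For distinct $\mu_l$, a nonzero sum $\sum_l p_l(y)e^{y\mu_l}$ with polynomials $p_l$ of degree less than $d_l$ has fewer than $\sum_l d_l$ real zeros. Hence the vectors $\kappa^{(d)}(\mu_l)$, $0\le d<d_l$, are linearly independent if $\sum_l d_l\le N$.

**Lemma 1.** *Let $\nu\ne0$ satisfy $\sigma(\nu)<N$, let $v$ have the same entrywise signs as $\kappa\nu$, and put $r(\mu)=v^\top\kappa(\mu)$. Then $v\neq0$ and $Z(r)\le\sigma(v)\le\sigma(\nu)$. If $Z(r)=\sigma(\nu)$, the signs of $r$ near $-\infty$ and $+\infty$ are those of the leftmost and rightmost masses of $\nu$.*

*Proof.* The entries of $\kappa\nu$ are $N$ values of the function in (D1). So $v\ne0$ and $\sigma(v)\le\sigma(\nu)$. Applying (D1) to $r$ gives $Z(r)\le\sigma(v)$.

In the case of equality, all zeros of the function in (D1) lie between the first and last grid points at which it is nonzero. The first nonzero entry of $v$ therefore has the sign of that function near $-\infty$, which is the sign of the leftmost mass of $\nu$. This entry determines the sign of $r$ near $-\infty$. The argument at $+\infty$ is the same. □

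Part (i) of the next lemma is the counterpart of [2, Proposition 3.1] and has the same proof. Part (ii) says that two different stationary fits never respond at the same rate to a cluster added on the left.

**Lemma 2.** *(i) If $G\ne Q$ is stationary, then $r_G>0$ except at the atoms of $G$, and these atoms lie strictly between the extreme atoms of $Q$. If $Q=0$, the only stationary fit is $G=0$.*

*(ii) If $A\ne B$ are both stationary for $Q$, then $r_A-r_B$ has no zero in $(-\infty,\min\operatorname{supp}Q]$.*

*Proof.* (i) Let $G$ have order $j$. Since $Q-G$ has at most $j$ negative masses, Lemma 1 gives
$$2j\le Z(r_G)\le\sigma(Q-G)\le2j.$$
Thus every atom of $G$ carries a negative mass of $Q-G$ with positive masses on both sides. This is impossible if $Q=0$ and $j\ge1$. The only zeros of $r_G$ are double zeros at the atoms, and $r_G$ is positive near $-\infty$.

(ii) If $A$ or $B$ equals $Q$, its gradient function vanishes and the claim follows from (i). Otherwise put $h=r_A-r_B$. Each $\psi_i'$ is strictly increasing, so the coefficient vector of $h$ has the signs of $\kappa(B-A)$. Hence $Z(h)\le\sigma(B-A)$.

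By (i), $h$ is positive at atoms of $B$ alone and negative at atoms of $A$ alone. At each common atom it has a zero of multiplicity at least two. Let $c$ be the number of common atoms, and $s$ the number of sign changes of $B-A$ after they are deleted. Then $\sigma(B-A)\le s+2c$.

Between consecutive non-common atoms of opposite type, $h$ has an odd number of zeros. It therefore has at least one more than twice the number of common atoms there. So $h$ has at least $s+2c$ zeros in the convex hull of the atoms of $A$ and $B$, and none elsewhere. By (i), this hull lies to the right of $\min\operatorname{supp}Q$. □

We also need to parametrize the fits by a whole Euclidean space without creating spurious critical points. Let $J$ be a nondegenerate compact interval containing $\operatorname{supp}Q$. Let $\ell$ be the increasing affine transform of $\tanh$ with $\ell([-1,1])=J$, and let $b(\theta)=(|\theta|-1)_+^2$. For $j\le k+1$ and $\alpha=(u,\theta)\in\mathbb R^{2j}$, set

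$$G_\alpha=\sum_{l=1}^ju_l^2\,\delta_{\ell(\theta_l)},\qquad F_j(\alpha;Q)=E(G_\alpha;Q)+\sum_{l=1}^jb(\theta_l). \tag{5}$$

**Lemma 3.** *(i) As $\|\alpha\|\to\infty$, both $F_j$ and $\|\nabla_\alpha F_j\|$ tend to infinity, uniformly over $Q$ supported in $J$ with bounded mass.*

*(ii) At a critical point of $F_j$, the fit $G_\alpha$ is stationary and $F_j(\alpha;Q)=E(G_\alpha;Q)$.*

*(iii) $\min F_j=E_j(Q)$, and $E_j(Q)$ is attained by a fit supported in the convex hull of $\operatorname{supp}Q$.*

*Proof.* (i) Put $e=\kappa Q-\kappa G_\alpha$, and let $c,C$ denote positive constants. Since $\ell$ is bounded, $\|e\|\ge c\|u\|^2-C$. This proves the claim for $F_j$. Moreover,
$$u^\top\nabla_uF_j=2\nabla\Psi(e)^\top(e-\kappa Q)\ge c\|e\|^2-C\|e\|,$$
so the gradient is large when $\|u\|$ is large. For bounded $u$, we have $|\partial_{\theta_l}F_j|\ge|b'(\theta_l)|-C$.

(ii) With $a_l=\ell(\theta_l)$ and $r=r_{G_\alpha}$, the critical point equations are

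$$u_l\,r(a_l)=0,\qquad u_l^2\,\ell'(\theta_l)\,r'(a_l)=b'(\theta_l). \tag{6}$$

If $u_l=0$, then $|\theta_l|\le1$. It remains to exclude atoms outside $J$.

Suppose that $G_\alpha$ has $j_0$ atoms in $J$, $j_-$ to its left and $j_+$ to its right, with $j_-+j_+>0$. By (6) and Lemma 1,
$$2j_0+j_-+j_+\le Z(r)\le\sigma(Q-G_\alpha)\le2j_0+\min(j_-,1)+\min(j_+,1).$$
So equality holds throughout. If $j_->0$, then $r$ is negative near $-\infty$, and its first zero is a simple zero at the atom to the left of $J$. Thus $r'>0$ there, whereas (6) requires $r'<0$. The case $j_+>0$ is symmetric.

(iii) A minimizer of $F_j$ exists by (i). By (ii) and Lemma 2(i), it has no penalty and its fit is supported in the convex hull of $\operatorname{supp}Q$. Every fit of order at most $j$ supported in $J$ can be represented without penalty. As $J$ may be arbitrarily large, the claim follows. □

## 4. Data augmentation and the gain from one more cluster

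Let $\Gamma_k(Q)=E_k(Q)-E_{k+1}(Q)\ge0$. We shall build the target by adding clusters from right to left, and show that $\Gamma_k$ never decreases on the way.

Lemma 2(ii) alone is not enough, because the optimal fits can jump. We need a global argument, which in turn needs control of all stationary fits at both ends of the path. The starting target is zero. At the other end we add very heavy artificial clusters, whose effect is described by the next two lemmas.

**Lemma 4.** *Fix a nonnegative measure $Q'$ and distinct points $t_1,\ldots,t_j$, where $1\le j\le k+1$. Let $\mathcal T$ be the span of the vectors $\kappa(t_l)$ and $\kappa'(t_l)$, and let $H=\sum_lq_l\delta_{t_l}$. As $\min_lq_l\to\infty$,*
$$E(G;Q'+H)\to\min_{y\in\mathcal T}\Psi(\kappa Q'+y),$$
*uniformly over the fits $G$ of order exactly $j$ that are stationary for $Q'+H$.*

*Proof.* Take any sequence of such $H$ and $G$; we pass to subsequences freely. Put $e=\kappa(Q'+H-G)$ and $v=\nabla\Psi(e)$. By Lemma 2(i), the atoms $a_1,\ldots,a_j$ of $G$ stay in a compact interval, so we may assume that they converge.

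First, $e$ is bounded. Otherwise $e/\|e\|$ and $v/\|e\|$ have nonzero limits $\bar e$ and $\bar v$, with the same entrywise signs by regularity. The vector $\bar e$ is also the limit of $\kappa(H-G)/\|e\|$. Since $H-G$ has at most $2j$ atoms, $\sigma(\bar v)=\sigma(\bar e)\le2j-1$. On the other hand, $r_G$ has at least $2j$ zeros in a fixed compact interval. By Hurwitz's theorem, so does $\bar v^\top\kappa(\cdot)$. This contradicts (D1).

Hence $\kappa(H-G)$ is bounded. Suppose that some $t_l$ is not the limit of an atom. Consider the span of the Newton divided differences of $\kappa$ at the nodes $a_1,\ldots,a_j$ and $t_{l'}$, $l'\ne l$. By (D2), it converges to a subspace that does not contain $\kappa(t_l)$. The distance from $\kappa(H-G)$ to this span is then at least a positive constant times $q_l$, a contradiction. After relabeling, therefore, $a_l\to t_l$ for every $l$.

Now $\kappa(H-G)$ lies in the span of the vectors $\kappa(t_l)$ and the divided differences $\kappa[t_l,a_l]$. These converge to a basis of $\mathcal T$, so any limit $e_\infty$ of $e$ belongs to $\kappa Q'+\mathcal T$. Stationarity says that $v$ is orthogonal to each $\kappa(a_l)$ and $\kappa'(a_l)$. Hence $\nabla\Psi(e_\infty)\perp\mathcal T$, and by convexity $e_\infty$ minimizes $\Psi$ over $\kappa Q'+\mathcal T$. □

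**Lemma 5.** *Fix a nonnegative measure $Q_*$, distinct points $t_1,\ldots,t_{k+1}$, and $0<c<M$. There exist $q_1,\ldots,q_{k+1}>0$ such that, for $\bar Q=Q_*+\sum_lq_l\delta_{t_l}$, any two stationary fits $A,B$ of order at most $k+1$ satisfy*
$$|E(A;\bar Q)-E(B;\bar Q)|\notin[c,M].$$

*Proof.* For $0\le l\le k+1$, let $\mathcal T_l$ be spanned by $\kappa(t_i)$ and $\kappa'(t_i)$ for $i>l$. Put
$$\mathcal E_l=\min_{y\in\mathcal T_l}\Psi\Big(\kappa Q_*+\sum_{i\le l}q_i\kappa(t_i)+y\Big).$$
This depends only on $q_1,\ldots,q_l$. For $l\ge1$, (D2) gives $\kappa(t_l)\notin\mathcal T_l$, so $\mathcal E_l\to\infty$ as $q_l\to\infty$.

For $l\le k$, Lemma 4 gives a threshold depending only on $q_1,\ldots,q_l$ with the following property. If all later weights exceed it, every stationary fit of order $k+1-l$ has loss within $c/3$ of $\mathcal E_l$. The fit of order zero has loss exactly $\mathcal E_{k+1}$.

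Choose $q_1,q_2,\ldots$ successively, so that $q_l$ exceeds all earlier thresholds and $\mathcal E_l>\mathcal E_{l-1}+M+c$. Then the losses of stationary fits differ by less than $c$ if their orders agree, and by more than $M$ otherwise. □

**Theorem 1.** *Let the loss be regular, $k\ge1$ and $N\ge2k+3$. If $Q\ne0$ is nonnegative, $t\le\min\operatorname{supp}Q$ and $q>0$, then*
$$\Gamma_k(Q+q\delta_t)\ge\Gamma_k(Q).$$

*Proof.* Suppose not, and choose $c$ and $c'$ with

$$0\le\Gamma_k(Q+q\delta_t)<c<c'<\Gamma_k(Q). \tag{7}$$

Put $t_l=t-l$ for $l=1,\ldots,k+1$. Define (5) with an interval $J$ containing these points and $\operatorname{supp}Q$.

*Step 1: a path of targets.* Starting from $Q_0=0$, add the atoms of $Q$ from right to left, letting each mass grow linearly during one unit of time. Let $s_0$ be the time at which $Q_{s_0}=Q$. Add $q\delta_t$ in the same way, ending at $s_1=s_0+1$.

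Choose a continuous path $\alpha(s)\in\mathbb R^{2k}$, $0\le s\le s_1$, that minimizes $F_k(\cdot;Q_s)$ at $s=0$ and at $s=s_1$. Set
$$M=1+\max_{0\le s\le s_1}F_k(\alpha(s);Q_s).$$
Then $M>E_k(Q)>c'$.

Apply Lemma 5 to $Q_*=Q_{s_1}$ with these $c$ and $M$. Prolong the path by adding $q_1\delta_{t_1},\ldots,q_{k+1}\delta_{t_{k+1}}$ in turn, ending at time $T$. For $0<s<T$, each one-sided derivative of $Q_s$ is a positive multiple of some $\delta_\tau$ with $\tau\le\min\operatorname{supp}Q_s$.

*Step 2: absence of critical points.* On $\mathbb R^{2k}\times\mathbb R^{2k+2}\times[0,T]$, define
$$S(\alpha,\beta,s)=F_k(\alpha;Q_s)-F_{k+1}(\beta;Q_s).$$
It is continuously differentiable on each closed unit time interval, and $\nabla_{\alpha,\beta}S$ is continuous throughout.

Let $\Omega=\{c\le S\le M\}$, and consider a point of $\Omega$ at which $\nabla_{\alpha,\beta}S=0$. By Lemma 3(ii), $A=G_\alpha$ and $B=G_\beta$ are stationary for $Q_s$, and $S=E(A;Q_s)-E(B;Q_s)$. Since $c>0$, we have $A\ne B$. Lemma 2(i) excludes $s=0$, and Lemma 5 excludes $s=T$.

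Each one-sided derivative $\partial_s^\pm S$ is a positive multiple of $(r_A-r_B)(\tau)$ for some $\tau\le\min\operatorname{supp}Q_s$. By Lemma 2(ii), these two derivatives are nonzero and have the same sign.

*Step 3: a deformation.* We construct a continuous map $\eta$ of the domain of $S$ into itself that fixes every point of $\{S\le c\}$ and sends $\{S\le M\}$ into $\{S\le c'\}$.

For each $z\in\Omega$, choose a unit vector $w_z$ as follows. If $\nabla_{\alpha,\beta}S(z)\ne0$, take the direction opposite to it, with zero $s$-component. Otherwise take the direction along the $s$-axis in which $S$ decreases. On a neighborhood of $z$, the derivative of $S$ along $w_z$ is at most some $-\delta_z<0$, whichever of $\partial_s^\pm S$ is used. In the second case, Step 2 allows us to keep the neighborhood away from $s=0$ and $s=T$.

By Lemma 3(i), we may take $\delta_z=1$ outside a compact subset of $\Omega$, and finitely many neighborhoods cover that subset. A smooth partition of unity now gives a locally Lipschitz vector field $w$ with three properties:

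- $\|w\|\le1$;
- its $s$-component vanishes at $s=0$ and $s=T$;
- for some $\delta>0$, both versions of the derivative of $S$ along $w$ are at most $-\delta$ on $\Omega$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, zero on $(-\infty,c]$ and one on $[c',\infty)$. The flow of $\chi(S)w$ exists for all times and keeps $s$ in $[0,T]$. Along a trajectory starting in $\{S\le M\}$, the value of $S$ does not increase, and it decreases at rate at least $\delta$ while above $c'$. We take $\eta$ to be the flow at time $(M-c')/\delta$.

*Step 4: linking.* Choose $R$ such that $F_{k+1}(\beta;Q_s)>M$ whenever $\|\beta\|\ge R$ and $s\le s_1$. On the cylinder $D=\{\|\beta\|\le R\}\times[0,s_1]$, define
$$\gamma(\beta,s)=(\alpha(s),\beta,s).$$
Then $S\circ\gamma\le M$ on $D$. On the boundary of $D$ we have $S\circ\gamma<c$. Indeed, it is negative when $\|\beta\|=R$, at most zero when $s=0$, and at most $\Gamma_k(Q+q\delta_t)$ when $s=s_1$.

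The $(\beta,s)$-component of $\eta\circ\gamma$ is therefore a continuous map from $D$ to $\mathbb R^{2k+3}$ that equals the identity on the boundary. By Brouwer's theorem, its image contains $D$.

Let $\beta_0$ minimize $F_{k+1}(\cdot;Q)$. Since $E_{k+1}(Q)<M$, the point $(\beta_0,s_0)$ belongs to $D$. So the image of $\eta\circ\gamma$ contains a point $(\alpha,\beta_0,s_0)$, and by Step 3,
$$c'\ge S(\alpha,\beta_0,s_0)\ge E_k(Q)-E_{k+1}(Q)=\Gamma_k(Q).$$
This contradicts (7). □

## 5. Convexity of the scree plot

A sufficiently heavy and remote cluster uses up exactly one atom of the fit. It thus turns the $k$th gain into the $(k-1)$th, and Theorem 1 compares the two.

**Theorem 2.** *For any finite grid, any regular loss and any finitely supported nonnegative $Q\ne0$,*
$$E_k(Q)-E_{k+1}(Q)\le E_{k-1}(Q)-E_k(Q)\qquad(k\ge1).$$
*These infima are unchanged if the atoms of the fit are restricted to the convex hull of $\operatorname{supp}Q$.*

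*Proof.* Add at least two points to the left of the grid, so that it has at least $2k+3$ points. Give each new point the loss $\omega e_i^2$, where $\omega>0$, and denote the resulting quantities by $E^\omega$. For every fixed $G$, $E^\omega(G;Q)$ decreases to $E(G;Q)$ as $\omega\downarrow0$. Hence $E_j^\omega(Q)\to E_j(Q)$.

By Lemma 3(iii), for $G$ of order at most $j\le k+1$, the value $E^\omega(G;Q)$ is at least the infimum of $E(\cdot;Q)$ over fits of order at most $j$ in the convex hull. Letting $\omega\downarrow0$ proves the last assertion.

Now fix $\omega$, and let $x_1<x_2$ be the two leftmost points of the enlarged grid. Let $t\to-\infty$ with $q=e^{-t(x_1+x_2)/2}$. Then $qe^{x_1t}\to\infty$, while $qe^{xt}\to0$ at every other grid point. Since $q\delta_t$ can be included in a fit, Theorem 1 gives

$$E_k^\omega(Q)-E_{k+1}^\omega(Q)\le E_{k-1}^\omega(Q)-E_{k+1}^\omega(Q+q\delta_t). \tag{8}$$

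Consider a fit attaining the last term. Its loss is at most $E_0^\omega(Q)$, so its errors are bounded. Its value at $x_1$ therefore tends to infinity, while its value at $x_2$ stays bounded. Thus it has an atom $w\delta_a$ with $we^{x_1a}\to\infty$ and $we^{x_2a}$ bounded. This forces $a\to-\infty$, and then $we^{xa}\to0$ for every $x>x_2$.

Removing this atom from the fit and $q\delta_t$ from the target changes the errors on the original grid by $o(1)$. Consequently,
$$\liminf_{t\to-\infty}E_{k+1}^\omega(Q+q\delta_t)\ge E_k(Q).$$
Insert this in (8) and let $\omega\downarrow0$. □

We now return to the likelihood. Let $f(x,\mu)=\exp\{x\mu-\xi(\mu)\}$, $\mu\in\Theta$, be a natural exponential family of densities with respect to a measure on $\mathbb R$, where $\Theta$ is an open interval.

**Theorem 3.** *Let $f_0=\int f(\cdot,\mu)\,dG_0(\mu)$, where $G_0$ is a probability measure with compact support in $\Theta$. Then the sequence (2) is convex, that is, (3) holds.*

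*Proof.* Let $I$ be the convex hull of $\operatorname{supp}G_0$, and put $\rho(y)=y-1-\log y$. Draw $Y_1,Y_2,\ldots$ independently from $f_0$. For a positive sum of exponentials $g$, not necessarily a density, define
$$\Lambda_n(g)=n^{-1}\sum_{i=1}^n\rho\{g(Y_i)/f_0(Y_i)\}.$$
Let $\Delta_{L,n}$ be its infimum over sums of at most $L$ terms.

For fixed $n$, take the distinct $Y_i$ as the grid. By Carathéodory's theorem, the values of $f_0$ on the grid are $\kappa Q$ for a finitely supported nonnegative $Q$ on $I$.

Let $\rho_R$ agree with $\rho$ on $[1/R,R]$ and be continued by its second-order Taylor polynomials outside. This gives a regular loss of the errors $f_0(Y_i)-g(Y_i)$. Outside $[1/R,R]$, both $\rho$ and $\rho_R$ are at least $\min\{\rho(R),\rho(1/R)\}$, which tends to infinity with $R$. So for large $R$ the replacement does not change the infima for any $L\ge1$, whether the exponents range over $\mathbb R$ or over $I$. By Theorem 2, $\Delta_{L,n}$ is convex in $L\ge1$ and is unchanged if the exponents are restricted to $I$.

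Let $\mathcal H_L(I)$ consist of the members of $\mathcal H_L$ with parameters in $I$. Minimizing over the total mass of the fit gives
$$\Delta_{L,n}=\inf_{g\in\mathcal H_L(I)}\Big[\log\Big\{\frac1n\sum_{i=1}^n\frac{g(Y_i)}{f_0(Y_i)}\Big\}-\frac1n\sum_{i=1}^n\log\frac{g(Y_i)}{f_0(Y_i)}\Big].$$
This class is continuously parametrized by a compact set. On it, $g\le C\{f(\cdot,\min I)+f(\cdot,\max I)\}$ and $|\log(g/f_0)(x)|\le C(1+|x|)$. The uniform law of large numbers therefore applies to both averages. Almost surely,
$$\Delta_{L,n}\to\Delta_L^I:=\inf_{g\in\mathcal H_L(I)}\mathrm{KL}(f_0\,\|\,g),$$
so $\Delta_L^I$ is convex in $L$.

Finally, for any fixed $g\in\mathcal H_L$, we have $\Lambda_n(g)\ge\Delta_{L,n}$ and $\Lambda_n(g)\to\mathrm{KL}(f_0\|g)$ almost surely. Hence $\Delta_L=\Delta_L^I$. □

The following consequences answer the question of Section 1 on the line.

**Corollary 1.** *In the setting of Theorem 3, suppose that $G_0$ has $K$ atoms. For $\lambda>0$, let $L_\lambda$ be the first $L\ge1$ with $\Delta_L-\Delta_{L+1}<\lambda$.*

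*(i) For $1\le L<K$, we have $\Delta_L-\Delta_{L+1}\ge\Delta_L/(K-L)$.*

*(ii) $L_\lambda$ minimizes $\Delta_L+\lambda L$ over all $L\ge1$, and $\Delta_{L_\lambda}\le(K-L_\lambda)\lambda$.*

*(iii) Suppose that the family is $N(\mu,1)$, that (4) holds, and that $\lambda$ differs from all the gains. For each fixed $L$, almost surely for large $n$, the artificial cluster is recovered at $L$ if and only if $L>L_\lambda$.*

*Proof.* Since $\Delta_K=0$, the value $\Delta_L$ is a sum of $K-L$ gains, of which the first is the largest. This proves (i) and the bound in (ii). The increments of $\Delta_L+\lambda L$ are nonpositive before $L_\lambda$ and positive from then on, which proves the rest of (ii). Part (iii) follows from Proposition 1 and the monotonicity of the gains. □

At the population level, then, stopping at the first small gain is as good as searching over all orders. The same is true of stopping at the first recovery in part (iii). Neither rule needs an upper bound on $K$.

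## 6. Sharpness and counterexamples

### 6.1. Convexity is the only restriction on the line

**Proposition 2.** *Let $d_1\ge\cdots\ge d_{K-1}>0$. There is a sequence of mixtures of $K$ distributions $N(\mu,1)$ along which $\Delta_L-\Delta_{L+1}\to d_L$ for all $1\le L<K$.*

*Proof.* Let $\varphi$ be the standard normal density and $h$ its entropy. Put $t_j=t^j$ and $\epsilon_j=2d_j/t_j^2$, and let $t\to\infty$ in
$$f_0=\Big(1-\sum_{j<K}\epsilon_j\Big)\varphi+\sum_{j<K}\epsilon_j\varphi(\cdot-t_j).$$
The entropy of $f_0$ lies between $h$ and $h$ plus the entropy of the weights, so it tends to $h$. It suffices to show that $\inf_{g\in\mathcal H_L}E\{-\log g(X)\}\to h+\sum_{j\ge L}d_j$.

For the upper bound, keep the clusters with $j<L$ and move the weights of the others to the origin. Each omitted cluster costs $\epsilon_jt_j^2/2+o(1)=d_j+o(1)$.

For the lower bound, let $C$ be the set of centers of a nearly optimal $g$. Then $-\log g(x)\ge\operatorname{dist}(x,C)^2/2$, so $C$ meets a fixed bounded interval. By Gibbs' inequality, the main cluster contributes at least $h-o(1)$.

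Fix $\delta\in(0,1)$. For large $t$, the intervals $(\delta t_j,2t_j)$ are disjoint and miss the bounded interval, so at least $K-L$ of them contain no center. Each such $j$ contributes at least $(1-\delta)^2d_j-o(1)$. Letting $\delta\downarrow0$ finishes the proof. □

Together with Theorem 3, this identifies the closure of the set of possible gain sequences for these normal mixtures. It consists exactly of the nonnegative nonincreasing sequences. Taking all $d_j$ equal shows that the constant in Corollary 1(i) is optimal for every $L<K$.

### 6.2. A recovered cluster can be lost in the plane

**Proposition 3.** *There are a mixture of five distributions $N(\mu,\mathrm I_2)$ and an open interval of values of $\lambda$ for which, under (4), the artificial cluster is almost surely eventually recovered at $L=3$ but not at $L=4$.*

*Proof.* For small $\epsilon>0$, define $b>0$ by $2b^2=2-\epsilon$. Place unit masses at
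$$(-3,1),\quad(-3,-1),\quad(3,0),\quad(3+2b,0),$$
and mass $\epsilon$ at the origin. Let $U_L$ be the least weighted sum of squared distances from these points to $L$ centers.

For small $\epsilon$ and $L=2,3,4$, an optimal partition divides the four heavy points into $L$ groups, none of which mixes the left and right pairs. Merging the left pair costs $2$, and merging the right pair costs $2-\epsilon$.

Attaching the origin to a group whose mean is at distance $d$ costs $\epsilon d^2+O(\epsilon^2)$. For the left pair, $d^2$ is $9$ if the pair is merged and $10$ if it is split. For the right pair, the smallest $d^2$ is $(3+b)^2$ if it is merged and $9$ if it is split. Up to $O(\epsilon^2)$, therefore,
$$U_2=4+8\epsilon,\qquad U_3=2+9\epsilon,\qquad U_4=9\epsilon.$$
Fix $\epsilon$ so small that $U_2-U_3<U_3-U_4$.

Multiply the five points by $s$ and use them as means, with weights proportional to the masses. For a mixture $g$ with centers $C$, we have $-\log g\ge\operatorname{dist}(\cdot,C)^2/2$. With equal weights, the reverse inequality holds up to an additive constant. The entropy of $f_0$ is bounded in $s$, so
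$$\Delta_L=\frac{s^2U_L}{2(4+\epsilon)}+O(s).$$
For large $s$ we get $\Delta_2-\Delta_3<\Delta_3-\Delta_4$. Apply Proposition 1 with $\lambda$ between these two gains. □

## 7. Summary

For mixtures of a one-parameter natural exponential family with compactly supported mixing distribution, each additional cluster improves the population likelihood by no more than the previous one. For univariate normal mixtures with known variance, a remote artificial cluster therefore stays recovered once it is recovered, apart from the boundary values of $\lambda$ excluded in Corollary 1. Both conclusions can fail for bivariate normal mixtures.

The scope of the result has three further limits. First, it concerns the population curve of a true mixture. We do not claim exact convexity for the empirical curve or for a misspecified component family. Second, we have not shown that the inequalities (3) are strict for $L<K$. Third, the variance cannot be treated as a free common parameter. For three equally weighted clusters at $-1,0,1$ with variance tending to zero, the best expected log-likelihood stays bounded for $L=1,2$ and diverges for $L=3$, which violates (3).

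## References

[1] Aggarwal, A., Schieber, B. and Tokuyama, T. (1994). Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry* **12** 263–280.

[2] Balanov, A. and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. *arXiv:2612.34252*.

[3] Braess, D. (1986). *Nonlinear Approximation Theory*. Springer, Berlin.

[4] Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. *arXiv:2612.04129*.

[5] Grønlund, A., Larsen, K. G., Mathiasen, A., Nielsen, J. S., Schneider, S. and Song, M. (2017). Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. *arXiv:1701.07204*.

[6] Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location-scale mixtures. *The Annals of Statistics* **32** 1313–1340.

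[7] Hu, S. (1998). A variational principle associated to positive tilt maps. *Communications in Mathematical Physics* **191** 627–639.

[8] Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

[9] Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *The Annals of Statistics* **20** 1350–1360.

[10] Li, J. Q. and Barron, A. R. (2000). Mixture density estimation. In *Advances in Neural Information Processing Systems* **12** 279–285.

[11] Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *The Annals of Statistics* **11** 86–94.

[12] Lindsay, B. and Roeder, K. (1997). Moment-based oscillation properties of mixture models. *The Annals of Statistics* **25** 378–386.

[13] Luo, W. (2022). Determine the number of clusters by data augmentation. *Electronic Journal of Statistics* **16** 3910–3936.

[14] Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. *arXiv:2404.08913*.

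[15] Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer, Berlin.

[16] Rabinowitz, P. H. (1986). *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. American Mathematical Society, Providence.

[17] Viterbo, C. (1992). Symplectic topology as the geometry of generating functions. *Mathematische Annalen* **292** 685–710.
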